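# Optimal Mean Backlog in Acyclic (0,1) Processing Networks With Random Departure: The Exact Set of Growth Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuo and Wang proved that the queues of an acyclic (0,1) stochastic processing network with random departure can be kept at $o(T)$ whenever the arrival rates are strictly feasible. We determine how far this guarantee can be improved. Fix such a network, with i.i.d. arrivals and channel qualities, at most one activity per slot, and known statistics. Let $B(T)$ be the least time-averaged expected backlog over $T$ slots. If the rates are feasible, every limit point of $\log(1+B(T))/\log T$ belongs to

$$\Gamma=\Big[0,\tfrac18\Big]\cup\Big[\tfrac{16}{125},\tfrac17\Big]\cup\Big[\tfrac4{25},\tfrac16\Big]\cup\Big\{\tfrac15,\tfrac14,\tfrac13,\tfrac12\Big\}.$$

Conversely, every number in $\Gamma$ is the limit for some network with strictly feasible rates. One network with 21 queues and rational probabilities has a transcendental exponent. The lower bounds hold for all causal schedulers.

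## I. Introduction

In a stochastic processing network (SPN), a service activity may need packets from several queues at once. Kuo and Wang [1] used SPNs to schedule inter-session network coding. Since receptions are random, they introduced the *(0,1) random SPN* and proved that its queues can be made to grow sublinearly.

Bounded queues are not always possible. In an example of Jiang and Walrand [2], a fair coin sends each packet to one of two queues, and packets leave only in pairs, one from each. The imbalance between the queues is a random walk, so the backlog is of order at least $\sqrt T$. This leaves open which growth rates can be optimal.

The following informal example shows what else can happen. Take $d$ such imbalances $x_1,\dots,x_d$, where ordinary traffic adds noise to $x_1$. For $i<d$, the scheduler may *push* $x_i$ one unit toward zero, but this adds a unit of noise to $x_{i+1}$. Suppose it pushes an imbalance to zero whenever it reaches $L$. Then $x_i$ reaches $L$ about once in $L^{i+1}$ slots, and the backlog at time $T$ is about $T^{1/(d+1)}$.

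Now let the scheduler also *shake* an imbalance, that is, add noise to it on purpose. If $x_4$ is shaken from $L$ until it hits $0$ or $M$, it hits $M$ with probability $L/M$, and the expected holding cost is about $LM^2$. This is done once in $L^5$ slots, so $M=L^{5/2}$ is affordable. The rare burst of $M$ pushes moves $x_5$ by only about $\sqrt M$. Each attempt therefore adds about $L^{-1/4}$ to $\mathsf E|x_5|$. With $d=5$, a mean backlog of order $L$ now lasts for $L^{25/4}$ slots instead of $L^6$.

The example raises two challenges. **Challenge 1** is to prove a converse that accounts for such rare events, on all scales and in every network. **Challenge 2** is to realize every growth rate that the converse permits. We resolve both in the model of [1], for the time-averaged expected backlog $B(T)$.

*Contribution 1:* We construct *cascade* networks, with strictly feasible rates, whose optimal backlog is $T^{1/b}$ up to logarithmic factors. The number $b$ is given by an explicit recursion.

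*Contribution 2:* We assign a *depth* $h\in\{1,2,\dots,\infty\}$ to every network with feasible rates. For finite $h$, up to logarithmic factors, $B(T)$ lies between $T^{1/\beta_h}$ and $T^{1/(h+1)}$, where

$$\beta_h=h+1\quad(h\le4),\qquad \beta_h=5\,(5/4)^{h-4}\quad(h\ge4).\tag{1}$$

*Contribution 3:* We conclude that the set of optimal growth exponents under feasible rates is exactly $\Gamma$.

Section II gives the model and earlier work. Section III constructs the cascades, Section IV presents the schedulers, and Section V presents the converse. Section VI combines them and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation and Existing Results

### A. Problem Formulation

A *network* means an acyclic (0,1) random SPN as in [1, Sec. IV-A]. It has $K$ queues, initially empty, and finitely many service activities (SAs). The queues are ordered so that the inputs of each SA precede its outputs.

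In slot $t$, the scheduler sees the past and the current channel quality, which is i.i.d. on a finite set. It idles or activates one SA whose input queues are all nonempty. It may randomize, and it knows the statistics.

An activated SA removes 0 or 1 packet from each input and adds 0 or 1 packet to each output. Given the past, the joint law of these numbers depends only on the SA and the channel quality. Each input loses a packet with positive probability under every channel quality. Bounded i.i.d. arrivals, independent of everything else, are added at the end of the slot.

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell^1$ norm, and $Q(t)$ for the vector of actual queue lengths. Define

$$B(T)=\inf_{\text{schedulers}}\ \frac1T\sum_{t=0}^{T-1}\mathsf E\|Q(t)\|.$$

The *exponent* of the network is $\lim_{T\to\infty}\log(1+B(T))/\log T$, when the limit exists.

A *rule* $a$ assigns an SA or idling to each channel quality. Let $\xi_a$ be the random one-slot change of $Q$ under $a$, including arrivals and ignoring empty queues. Its *drift* is $\mu_a=\mathsf E\xi_a$. Every scheduler can be viewed as choosing a rule just before the channel quality is revealed.

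The rates are *feasible* if some probability mixture of rules has zero drift. They are *strictly feasible* if the mixture can give every rule positive weight. These are the conditions of Propositions 3 and 4 of [1], respectively.

Positive constants $c,C$ may depend on the network and may change from line to line.

### B. Existing Results

*1) Processing networks:* Stabilizing schedulers for deterministic departure are given in [2], [3]. For random departure, [1] shows that feasibility is necessary for sublinear growth, and that its scheduler $\mathsf{SCH}_{\rm avg}$ achieves sublinear growth under strict feasibility. For the related model of hypergraph matching, stabilizability is characterized in [4], [5].

*2) Counter systems:* The closest quantitative result is due to Ajdarów [6]. In a strongly connected Markov decision process with counters started at $n$, the achievable survival time is, with high probability, either $n^{k\pm\epsilon}$ for an integer $k$ or superpolynomial. This suggests reciprocal-integer exponents for buffer sizes. Our depth and the scheduler of Section IV-B are close in spirit to his hierarchy of counter resets.

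Expected counter values can violate dichotomies that hold with high probability; see the discussion in [7]. We know of no earlier determination of the possible exponents for mean backlog.

*3) Controlled walks:* Our shaking step uses the largest-coordinate rule, which Peres, Popov and Sousi [8] used to construct recurrent walks. We need its exact hitting exponent in the plane. We obtain it from an explicit homogeneous solution of a Bellman equation, of the kind studied in general in [9].

## III. The Proposed Cascade Networks

### A. Construction

Fix $d\ge1$ and $p\in[3/4,1]$. For $o\in\{1,2\}$, let $\zeta^o\in\mathbb Z^2$ equal $\pm e_o$ with probability $p/2$ each and $\pm e_{3-o}$ with probability $(1-p)/2$ each.

The cascade $\mathcal N(d,p)$ has one channel quality and $4d+1$ queues. A source queue $Q_0$ receives Bernoulli$(1/4)$ arrivals. The other queues form $2d$ pairs, each with a positive and a negative queue. The differences within the pairs are the coordinates of $d$ *blocks* $x_1,\dots,x_d\in\mathbb Z^2$. Adding $\pm e_o$ to a block means placing one packet in the corresponding queue. There are three kinds of SA.

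- $\mathrm{Shake}(i,o)$, for $i\le d$, removes one packet from $Q_0$ and adds $\zeta^o$ to $x_i$.
- $\mathrm{Push}(i,v)$, for $i<d$ and $v\in\{\pm e_1,\pm e_2\}$, removes one packet from $Q_0$, adds $v$ to $x_i$, and adds $\zeta^1$ to $x_{i+1}$.
- $\mathrm{Match}$, one for each pair, removes one packet from each queue of the pair.

Shakes and pushes are called *moves*.

The rates are strictly feasible. To see this, give the moves equal weights with total $1/4$. The two queues of each pair then receive equal positive flows, which are balanced by Match weights of total at most $1/4$. Idling gets the remaining weight.

Put

$$\alpha(p)=2-\frac{\pi}{2\arcsin\sqrt p}.$$

It increases continuously from $\alpha(3/4)=1/2$ to $\alpha(1)=1$. The *largest-coordinate walk* steps from $v$ by $\zeta^o$, where $o$ maximizes $|v_o|$.

**Lemma 1.** Let $\alpha=\alpha(p)$.

1. There is a function $g$ on $\mathbb Z^2$ with $c(1+|v|)^\alpha\le g(v)\le C(1+|v|)^\alpha$ and $\mathsf E g(v+\zeta^o)\ge g(v)$ for all $v$ and $o$.
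2. There is $R_0\ge1$ such that, for $S\ge r\ge R_0$, the largest-coordinate walk started at norm $r$ reaches norm at least $S$ before norm below $R_0$ with probability at most $C(r/S)^\alpha$.

The proof is in Appendix A.

### B. The Exponent Recursion

For $d\ge1$, $\alpha\in[1/2,1]$ and real $b$, set $b_d=b$ and $m_d=\infty$. For $i=d-1,\dots,1$, set

$$\begin{aligned}m_i&=\min\Big\{\frac{b_{i+1}-1}2,\ \frac{2b_{i+1}}5,\ \frac{6-2\alpha}{6-\alpha}\,m_{i+1}\Big\},\\ b_i&=\min\{b_{i+1}-1,\ (3-\alpha)m_i+\alpha-1\}.\end{aligned}\tag{2}$$

**Lemma 2.** There is a unique $b=b(d,\alpha)$ for which $b_1=2$, and it is continuous in $\alpha$. Moreover:

1. $b(d,1)=\beta_d$.
2. $b(d,1/2)\le f_d$, where $f_d=d+1$ for $d\le9$ and $f_d=10(10/9)^{d-9}$ for $d\ge9$.
3. $b(5,\alpha)=\max\{6,\ 5(6-\alpha)/(6-2\alpha)\}$.

From now on $b=b(d,\alpha)$. For a large target backlog $L$, put $T_i=L^{b_i}$ and $M_i=L^{m_i}$, and define

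$$\begin{aligned}V_d(r)&=T_dr,\\ V_i(r)&=\min\{T_ir,\ M_i^{3-\alpha}r^\alpha,\ M_i^3\}&&(1\le i<d),\\ W_i(n)&=\min\{T_{i+1}n/L,\ V_{i+1}(\sqrt n)\}&&(0\le i<d).\end{aligned}$$

Informally, $V_i(r)$ is the price of an imbalance $r$ in block $i$, and $W_i(n)$ is the price of a burst of $n$ noise steps into block $i+1$.

**Lemma 3.** These functions are concave and nondecreasing and vanish at $0$. In particular, they are subadditive. Moreover:

1. $V_i(r)\le T_ir$, with equality for $r\le L$. The minimum defining $W_i(n)$ is its first term for $n\le L^2$ and its second for $n\ge L^2$.
2. For $1\le i<d$, we have $L\le M_i\le M_{i+1}$ and $V_i(M_i)=W_i(M_i)=M_i^3$.
3. For $1\le i<d$, we have $V_i\le W_i$, and $V_i(r)=\min\{T_{i+1}r/L,\ M_i^{3-\alpha}r^\alpha\}$ on $[L,M_i]$.

Both lemmas are proved in Appendix B.

## IV. The Proposed Scheduling Solutions

### A. A Scheduler for the Cascade

Let $\alpha=\alpha(p)$ and choose $L$ so that $T_d=T$. The scheduler works in *rounds*. A round begins with one $\mathrm{Shake}(1,1)$. Then, for $i=1,\dots,d-1$ in order, block $i$ is *cleared* if $r=|x_i|\ge L$. Clearing has two cases.

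*Case 1:* If $T_{i+1}r/L\le M_i^{3-\alpha}r^\alpha$, push $x_i$ to zero using $\|x_i\|$ pushes.

*Case 2:* Otherwise, shake $x_i$ by the largest-coordinate rule while $R_0\le|x_i|<M_i$. If this ends with $|x_i|\ge M_i$, push $x_i$ to zero.

Each move occupies a frame of three slots. The last two slots are used to match any pairs that the move has created. A frame starts whenever $Q_0$ is nonempty and no frame is in progress.

**Proposition 1.** In $\mathcal N(d,p)$, we have $B(T)\le C\,T^{1/b(d,\alpha(p))}$.

The proof is in Appendix C.

*Remark:* On every cascade, $\mathsf{SCH}_{\rm avg}$ has $\mathsf E\|Q(t)\|\ge c\sqrt t$. Its executed moves depend only on the arrivals. Given the arrivals, $k$ moves therefore add $k$ independent symmetric unit vectors to a deterministic vector, so $\mathsf E|x|\ge c\sqrt k$. Finally, $k+Q_0(t)$ is the number of arrivals.

### B. A Scheduler for General Networks

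Let $\mathcal C_1$ be the set of all rules and $U_0=\mathbb R^K$. For $j\ge1$, let $\mathcal B_j$ consist of the rules that have positive weight in some zero-drift mixture on $\mathcal C_j$. Set

$$U_j=\operatorname{span}\{\mu_a:a\in\mathcal B_j\},\qquad \mathcal C_{j+1}=\{a\in\mathcal B_j:\ \xi_a\in U_j\text{ a.s.}\}.$$

**Definition 1.** The *depth* $h$ is the number of nonempty sets $\mathcal B_j$.

Feasibility means $h\ge1$. If $\mathcal B_j\ne\emptyset$ and $U_j=U_{j-1}$, the sets $\mathcal B_j$ stop changing. Hence $h\le K$ or $h=\infty$.

Averaging mixtures gives a zero-drift mixture with full support on each nonempty $\mathcal B_j$. So there is $\delta>0$ such that

$$\text{every }v\in U_j\text{ with }|v|\le\delta\text{ is the drift of a mixture on }\mathcal B_j.\tag{3}$$

Fix an integer $1\le k\le h$ and put $L=T^{1/(k+1)}\ge2$. The scheduler keeps registers $r_j\in U_j$ for $0\le j<k$, initially zero. Each slot has three steps.

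1. Draw a level $j$, with probability $\rho_j=L^{j-k}$ for $1\le j<k$ and the remaining probability $\rho_k$ for $j=k$.
2. Put $v=-\delta r_j/|r_j|$ if $j<k$ and $r_j\neq0$, and $v=0$ otherwise. Draw a rule from a mixture on $\mathcal B_j$ with drift $v$ and follow it. If its SA has an empty input, idle and simulate the SA's outcome instead.
3. Let $\xi$ be the real or simulated increment, including the real arrivals. Add $\xi-v$ to $r_{j-1}$. If $j<k$, add $v$ to $r_j$.

The registers stay in their subspaces because $\mathcal B_j\subseteq\mathcal C_j$ and $U_j\subseteq U_{j-1}$.

**Proposition 2.** For every integer $1\le k\le h$ and all large $T$, we have $B(T)\le C_k\,T^{1/(k+1)}\log T$.

The proof is in Appendix D.

## V. The Converse

One argument covers both general networks and cascades.

**Definition 2.** A *layering of height $d\ge1$* consists of sets of rules $\mathcal D_0\subseteq\dots\subseteq\mathcal D_d$, with $\mathcal D_d$ containing all rules, linear maps $\Pi_1,\dots,\Pi_d$, and vectors $\ell_0,\dots,\ell_d$, such that:

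1. $\ell_0\cdot\mu_a>0$ for all $a\in\mathcal D_0$.
2. $\Pi_i\xi_a=0$ a.s. for all $a\in\mathcal D_{i-1}$.
3. Each $a\in\mathcal D_i\setminus\mathcal D_{i-1}$ is either *directed*, meaning $\ell_i\cdot\Pi_i\mu_a>0$, or *noisy*, meaning that $\Pi_i\xi_a$ has mean zero and is not a.s. zero.

The value $\alpha=1$ is *admissible* for every layering. The value $\alpha(p)$ is also admissible if, for all $i$ and all $a\in\mathcal D_i\setminus\mathcal D_{i-1}$, the vector $\Pi_i\xi_a$ is distributed as $\zeta^1$ or $\zeta^2$.

**Proposition 3.** If a network has a layering of height $d$ with admissible value $\alpha$, then for all large $T$,

$$B(T)\ge T^{1/b(d,\alpha)}/(\log T)^C.$$

*Outline of the proof:* A scheduler with small backlog must often use rules outside $\mathcal D_0$. Using rules of $\mathcal D_i\setminus\mathcal D_{i-1}$ displaces $\Pi_iQ$. The scheduler must then pay in holding cost or use rules outside $\mathcal D_i$. When these quantities are measured by the concave function $V_i$, rare large excursions save only logarithmic factors. No rule lies outside $\mathcal D_d$, so at the last layer only holding cost remains. Appendix E gives the full proof.

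## VI. The Combined Result

**Proposition 4.** For all large $T$, the following hold.

1. In $\mathcal N(d,p)$, with $b=b(d,\alpha(p))$,
$$T^{1/b}/(\log T)^C\le B(T)\le C\,T^{1/b}.$$
2. In any network of finite depth $h\ge1$,
$$T^{1/\beta_h}/(\log T)^C\le B(T)\le C\,T^{1/(h+1)}\log T.$$

A network of infinite depth has exponent $0$.

*Proof:* The upper bounds and the last statement follow from Propositions 1 and 2. By Proposition 3 and Lemma 2, it remains to exhibit layerings.

For the cascade, let $\mathcal D_0$ consist of idling and the matches, and let $\ell_0$ select $Q_0$. Form $\mathcal D_i$ by adding the shakes of block $i$ and, if $i>1$, the pushes of block $i-1$. With $\Pi_iQ=x_i$, this is a layering for which $\alpha(p)$ is admissible.

For a network of depth $h$, put $j=h+1-i$ and $\mathcal D_i=\mathcal C_j$, and let $\Pi_i$ be the orthogonal projection onto $U_j^\perp$. Since $\mathcal B_{h+1}=\emptyset$, the convex hull of the drifts in $\mathcal D_0$ avoids $0$. A separating hyperplane gives $\ell_0$. By definition, $\Pi_i$ annihilates the increments of $\mathcal C_{j+1}$, and the rules of $\mathcal B_j\setminus\mathcal C_{j+1}$ are noisy.

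No mixture on $\mathcal C_j\setminus\mathcal B_j$ has drift in $U_j$. Otherwise (3) would let us cancel that drift, which would put one of its rules in $\mathcal B_j$. Separation therefore gives a vector $\ell_i$ for which all these rules are directed. ∎

**Proposition 5.** For every acyclic (0,1) random SPN with feasible rates, all limit points of $\log(1+B(T))/\log T$ lie in $\Gamma$. Every $\gamma\in\Gamma$ is the exponent of such a network with strictly feasible rates.

*Proof:* By Proposition 4, a limit point is either $0$ or the reciprocal of a number in

$$\bigcup_{h\ge1}[h+1,\beta_h]=\{2,3,4,5\}\cup\Big[6,\tfrac{25}4\Big]\cup\Big[7,\tfrac{125}{16}\Big]\cup[8,\infty).\tag{4}$$

Conversely, Lemma 2 and continuity show that $b(d,\alpha(p))$ takes every value in $[f_d,\beta_d]$. We have $f_d=d+1$ for $d\le9$. Also $f_{d+1}\le\beta_d$ for $d\ge7$, because $9<625/64$ and $10/9<5/4$. These intervals therefore cover (4). A single queue with Bernoulli$(1/4)$ arrivals and deterministic service has exponent $0$. ∎

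*Example:* The cascade $\mathcal N(5,99/100)$ has 21 queues and $\alpha=0.9318\ldots$. By Lemma 2, its exponent is

$$\frac{6-2\alpha}{5(6-\alpha)}=0.1632\ldots$$

This number is transcendental. With $\theta=\arcsin\sqrt p$, we have $\cos2\theta=-49/50$, so $\theta/\pi$ is irrational by Niven's theorem. The algebraic number $e^{2\mathrm i\theta}$ is a value of $(-1)^{2\theta/\pi}$, so $\theta/\pi$ is transcendental by the Gelfond–Schneider theorem. Both theorems are in [10].

*Remark:* The exponents can be attained without knowing $T$. In phase $k=0,1,\dots$, run a scheduler within $1$ of optimal for horizon $2^{k+1}$, ignoring all older packets. Let the phase length be uniform on $\{2^k,\dots,2^{k+1}-1\}$. The phase abandons at most $2(B(2^{k+1})+1)$ packets in expectation. The average backlog up to any time $T$ is then at most $C\sum_{2^k\le T}(B(2^{k+1})+1)$.

## VII. Conclusion

We have determined the possible growth exponents of the optimal time-averaged mean backlog in the random-departure model of [1]. They consist of four isolated values and three intervals. The exponent is identified for every cascade and for every network with feasible rates whose depth is at most 4 or infinite. For other networks we confine its limit points to an interval, but we do not prove that the limit exists. The logarithmic factors in Proposition 4 also remain open.

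## Appendix

### A. Proof of Lemma 1

For $p=1$, take $g(v)=1+\|v\|$ and $R_0=1$. This function is convex, and it is a martingale along the largest-coordinate walk until the origin is hit. Both claims follow.

Let $p<1$, $\kappa=\sqrt{p/(1-p)}$ and $\theta=\arctan\kappa=\arcsin\sqrt p$. Then $(2-\alpha)\theta=\pi/2$. On the sector $|y|\le x$, define

$$u(x,y)=\operatorname{Re}w^\alpha,\qquad w=x+\mathrm i\kappa y,$$

and extend $u$ by the symmetries of the square. Since $|\arg w|\le\theta$ and $\alpha\theta<\pi/2$, we have $c|v|^\alpha\le u(v)\le C|v|^\alpha$.

Let $\mathcal L_o=\frac12\big(p\,\partial_o^2+(1-p)\,\partial_{3-o}^2\big)$. In the sector,

$$u_{xx}=\alpha(\alpha-1)\operatorname{Re}w^{\alpha-2}\le0,\qquad u_{yy}=-\kappa^2u_{xx}.$$

Hence $\mathcal L_1u=0$ and $\mathcal L_2u\ge0$ there. On the diagonal $y=x$, we have $u_{xx}=u_{yy}=0$ and

$$u_x-u_y=\alpha\operatorname{Re}\big[(1-\mathrm i\kappa)w^{\alpha-1}\big]=0,$$

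because the bracket has argument $(\alpha-2)\theta=-\pi/2$. Thus adjacent pieces have the same value, gradient and Hessian on their common boundary. So $u$ is $C^2$ away from the origin, with a locally Lipschitz Hessian.

Put $u_\pm=u\pm\sqrt u$. Taylor's theorem and homogeneity give

$$\mathsf Eu_\pm(v+\zeta^o)-u_\pm(v)=\Big(1\pm\frac1{2\sqrt u}\Big)\mathcal L_ou\ \mp\ \frac{p(\partial_ou)^2+(1-p)(\partial_{3-o}u)^2}{8u^{3/2}}+O(|v|^{\alpha-3}).$$

Euler's identity $v\cdot\nabla u=\alpha u$ shows that the second term has magnitude at least $c|v|^{\alpha/2-2}$. It dominates the error term for $|v|\ge R_0$, if $R_0$ is large.

In that region, $u_-$ has nonnegative drift for both values of $o$, and $u_+$ has nonpositive drift under the largest-coordinate rule. For part 1, take $g=\max\{u_-,H\}$, where $H>0$ exceeds $u_-$ on $|v|\le R_0$. Part 2 follows by optional stopping for $u_+$. ∎

### B. Proofs of Lemmas 2 and 3

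*Proof of Lemma 2:* By (2), $b_1$ is the minimum of finitely many affine functions of $b$. Their slopes are positive and their coefficients are continuous in $\alpha$. This gives existence, uniqueness and continuity.

For $\alpha=1$, we have $b_i=2m_i$ for $i<d$. So (2) reduces to $b_i=\min\{b_{i+1}-1,\ 4b_{i+1}/5\}$, which gives part 1.

For $\alpha=1/2$, write $s=b_{i+1}$ and suppose $s\ge3$. Since $m_{i+1}\ge(2s+1)/5$,

$$b_i\ge\min\Big\{s-1,\ \frac{5s-7}4,\ s-\frac12,\ \frac{20s-1}{22}\Big\}\ge\min\Big\{s-1,\ \frac{9s}{10}\Big\}.$$

Starting from $b_d=f_d$ therefore gives $b_i\ge f_i$ for all $i$. Since $f_1=2$, part 2 follows.

The value in part 3 gives $b_4=5$ and $m_4\ge2(6-\alpha)/(6-2\alpha)$. Then $(m_i,b_i)=(2,4),(3/2,3),(1,2)$ for $i=3,2,1$. ∎

*Proof of Lemma 3:* Minima and compositions of nondecreasing concave functions are nondecreasing and concave.

Let $1\le i<d$. Since $b_i\ge b_1=2$, (2) gives $m_i\ge1$, and also $m_i\le m_{i+1}$. Both terms defining $b_i$ are then at least $2m_i$. Thus $T_i\ge M_i^2$ and $V_i(M_i)=M_i^3$. The identity

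$$T_i=\min\{T_{i+1}/L,\ M_i^{3-\alpha}L^{\alpha-1}\}$$

gives part 1 and the formula in part 3.

The definition of $m_i$ says exactly that

$$\min\{T_{i+1}M_i/L,\ T_{i+1}M_i^{1/2},\ M_{i+1}^{3-\alpha}M_i^{\alpha/2}\}=M_i^3.$$

Together with $M_{i+1}\ge M_i$, this gives $W_i(M_i)=M_i^3$.

Finally, $V_i(n)\le T_in\le T_{i+1}n/L$. By concavity and $\alpha\ge1/2$,

$$V_{i+1}(\sqrt n)\ge M_i^3\min\{1,n/M_i\}^{1/2}\ge V_i(n).$$

Hence $V_i\le W_i$. ∎

### C. Proof of Proposition 1

Assume $L\ge2R_0$. We first count time in moves and run $T$ rounds.

Each round starts with $|x_i|<L$ for all $i<d$. A clearing of block $i$ that starts at norm $r$ keeps its norm at most $\max\{r,M_i+1\}$. Its number of pushes $n$ is at most twice this bound, and it leaves $|x_{i+1}|\le L+n$ if $i+1<d$. By induction and Lemma 3, every clearing of block $i$ starts at $r\le CM_i$.

*Step 1: One clearing.* Let $H$ be the sum, over the moves of a clearing, of $|x_i|$ plus the number of pushes made so far. We claim that, given the past,

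$$\mathsf E[H+W_i(n)]\le CV_i(r).\tag{5}$$

If $r\ge M_i$, pushing starts at once. Then $H\le CM_i^2$ and $W_i(n)\le CM_i^3=CV_i(r)$.

If $r<M_i$ and Case 1 applies, then $W_i(n)\le2T_{i+1}r/L=2V_i(r)$. Also $H\le Cr^2\le CV_i(r)$, since $V_i(r)\ge rM_i^2$ by concavity.

If $r<M_i$ and Case 2 applies, then $V_i(r)=M_i^{3-\alpha}r^\alpha$. Consider $S=r,2r,4r,\ldots<M_i$. By Lemma 1, norm $S$ is reached with probability at most $C(r/S)^\alpha$. Each shake raises $\mathsf E|x_i|^2$ by 1, so it then takes at most $CS^2$ expected shakes to stop or reach norm $2S$. The shakes therefore contribute at most

$$C\sum_S(r/S)^\alpha S^3\le CV_i(r).$$

The final pushes occur with probability at most $C(r/M_i)^\alpha$ and then contribute at most $CM_i^3$. This proves (5).

*Step 2: All clearings.* Call the pushes of one clearing of block $i$ a *burst* into block $i+1$. Regard the opening shake of a round as a burst of length 1 into block 1. Let $\Omega_i$ be the expected sum of $W_i(n)$ over the bursts into block $i+1$. Let $\Phi_i$ be the expected sum of $V_i(r)$ over the clearings of block $i$. Since $T_1=L^2$, we have $\Omega_0=LT$. By (5), $\Omega_i\le C\Phi_i$.

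Consider the potential $\Psi_i=W_{i-1}(|x_i|^2)$, which starts at zero. The length $n$ of a burst is known when it begins, and the burst raises $\mathsf E|x_i|^2$ by $n$. By Jensen's inequality and subadditivity, it raises $\mathsf E\Psi_i$ by at most $W_{i-1}(n)$. A clearing lowers $\Psi_i$ from $V_i(r)$ to at most $T_iR_0^2/L\le V_i(r)/2$. Hence $\Phi_i\le2\Omega_{i-1}$, and all $\Phi_i$ and $\Omega_i$ are at most $CLT$.

During a clearing of block $i$, the sum $\sum_{j<d}|x_j|$ is at most $dL+|x_i|$ plus the number of pushes made so far. By (5), its expected total over the first $T$ moves is at most $CLT$.

For the last block, $T|x_d|\le LT+\Psi_d$. So $\mathsf E|x_d|\le L+\Omega_{d-1}/T\le CL$ at the end of round $T$. That moment is an integrable stopping time, no earlier than move $T$. Since $x_d$ is a martingale with bounded increments, the same bound holds after each of the first $T$ moves. Writing $x^{(k)}$ for the state after $k$ moves, we obtain

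$$\sum_{k<T}\mathsf E\|x^{(k)}\|\le CLT.$$

*Step 3: From moves to slots.* The workload at $Q_0$ is a reflected random walk with bounded steps and drift $-1/4$, so its mean is bounded. The starting times of the frames depend only on the arrivals, and consecutive starts are at most 7 slots apart in expectation. Between starts $k$ and $k+1$, the other queues hold at most $\|x^{(k)}\|+4$ packets. The sequence $(x^{(k)})$ is independent of the arrivals. Therefore $\sum_{t<T}\mathsf E\|Q(t)\|\le CLT$. ∎

### D. Proof of Proposition 2

Constants here may depend on $k$. The register $r_0$ is a martingale with $\mathsf E|r_0(T)|^2\le CT\rho_1\le CL^2$. Doob's inequality gives $\mathsf E\max_{t\le T}|r_0(t)|\le CL$.

For $1\le j<k$, let $\varphi(r)=\cosh(\eta|r|/L)$ with $0<\eta<1$. Its Hessian has norm at most $(\eta/L)^2\varphi$. A slot of level $j+1$ adds a bounded centered vector to $r_j$, and so raises $\varphi(r_j)$ by at most $C(\eta/L)^2\varphi(r_j)$ in expectation. When $|r_j|\ge L/\eta$, a slot of level $j$ lowers it by at least $c(\eta/L)\varphi(r_j)$.

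Since $\rho_{j+1}\le L\rho_j$, a small fixed $\eta$ makes the net drift nonpositive in that region. Elsewhere the drift is at most $C$. Thus $\mathsf E\varphi(r_j(t))\le1+Ct$ and $\mathsf E\max_{t\le T}\varphi(r_j(t))\le CT^2$. By Jensen's inequality, the virtual queue $q=\sum_jr_j$ satisfies

$$\mathsf Eq^*\le CL\log T,\qquad q^*=\max_{t\le T}|q(t)|.$$

The passage to actual queues is a short form of the argument for Lemma 2 of [1]. Number the queues in acyclic order. Let $F_l$ count the slots before $T$ in which the selected SA has input $l$ and $Q_l=0$. Let $\hat F_l$ count those among them in which a removal from $l$ is simulated. Then $\mathsf E\hat F_l\ge c\,\mathsf EF_l$. At all times,

$$Q_l=q_l+(\text{simulated removals from }l)-(\text{simulated additions to }l).$$

By acyclicity, the last count is at most $\sum_{l'<l}F_{l'}$. Evaluating the identity at the last slot counted by $\hat F_l$ gives

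$$\hat F_l\le1+q^*+\sum_{l'<l}F_{l'}.$$

By induction, $\mathsf EF_l\le C(1+\mathsf Eq^*)$ for every $l$. The identity also gives $Q_l\le q^*+\sum_{l'}F_{l'}$, which completes the proof. ∎

### E. Proof of Proposition 3

Write $X\lesssim Y$ if $X\le C(\log L)^CY$ for all large $L$. All bounds below are uniform over schedulers and initial states, so they also hold conditionally on the past.

For an interval $I$ of slots, let $J(I)=\sum_{t\in I}\|Q(t)\|$. Let $N_i(I)$ count the slots of $I$ whose rule is outside $\mathcal D_i$. Put $n_1=3\lceil L^2\rceil$ and $n_{i+1}=3n_i\lceil T_{i+1}/T_i\rceil$, so that $T_i\le n_i\le CT_i$. We prove by induction that

$$\mathsf E\Big[V_i\big(\sqrt{N_{i-1}(I)}\big)+J(I)\Big]\gtrsim LT_i\quad\text{if }|I|=n_i,\tag{F$_i$}$$

$$\mathsf E\big[V_i(N_i(I))+J(I)\big]\gtrsim LT_i\quad\text{if }|I|=3n_i.\tag{G$_i$}$$

This suffices. Since $N_d=0$, statement (G$_d$) bounds $\mathsf EJ$ alone. Taking $L=cT^{1/b}$, with $c$ small enough that $3n_d\le T$, then proves the proposition.

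In Steps 1 and 2, choose deterministic slots $t_0$ in the first third of $I$ and $t_1$ in its last third such that

$$\mathsf E\|Q(t_0)\|,\ \mathsf E\|Q(t_1)\|\le3\,\mathsf EJ(I)/|I|.\tag{6}$$

**Step 1: (F$_1$) holds.** By the property of $\ell_0$,

$$\mathsf E\,\ell_0\cdot(Q(t_1)-Q(t_0))\ge cL^2-C\,\mathsf EN_0.$$

With (6), this gives $\mathsf EN_0+\mathsf EJ/L^2\ge cL^2$. Since $N_0\le CL^2$, we have $V_1(\sqrt{N_0})\ge cL^2\sqrt{N_0}\ge cLN_0$. This proves (F$_1$).

**Step 2: (F$_i$) implies (G$_i$).** Let $|I|=3n_i$. Abbreviate $V=V_i$, $M=M_i$, $N=N_i(I)$ and $\Delta=\mathsf E[V(N)+J(I)]$.

Call a slot *active* if its rule is in $\mathcal D_i\setminus\mathcal D_{i-1}$. For $t_0\le t\le t_1$, let $z(t)$ be the sum of the increments of $\Pi_iQ$ over the active slots in $[t_0,t)$. Put $z^*=\max_t|z(t)|$. Rules in $\mathcal D_{i-1}$ do not change $\Pi_iQ$, so

$$|z(t)|\le C\big(\|Q(t)\|+\|Q(t_0)\|+N\big).\tag{7}$$

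Subadditivity, (6) and $V(r)\le T_ir$ now give

$$\mathsf EV(\|Q(t_0)\|)+\mathsf EV(|z(t_1)|)\le C\Delta.\tag{8}$$

Let $y$ be the martingale part of $z$. The difference $z-y$ changes only in directed slots. Each such change is bounded and has inner product at least $c$ with $\ell_i$. Let $\sigma$ be the first time at which $|z|\ge M$, or $t_1$ if there is none.

**Claim 1.** Except with probability $e^{-c\log^2L}$, the number of active slots in $[t_0,t_1)$ is $\lesssim(1+z^*)^2$.

*Proof:* Fix $R\ge1$ and a large constant $C_1$. While $|z|\le R$, the function $|z|^2+C_1R\,\ell_i\cdot z$ has drift at least $c$ in every active slot. For a noisy rule this comes from the variance, and for a directed rule from the linear term. The function does not change in other slots, and it is $O(R^2)$ up to the exit from the ball.

So from any stopping time, at most $CR^2$ further active slots are expected before exit. By Markov's inequality and iteration, the probability of $CR^2\log^2L$ active slots without exit is at most $e^{-c\log^2L}$. Take a union bound over the powers of two $R\le Cn_i$. ∎

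**Claim 2.** There is a constant $R_1$ such that $V(R)\,\mathsf P(z^*\ge R)\le C\,\mathsf EV(|z(\sigma)|)$ for all finite $R\in[R_1,M]$.

*Proof:* On the event $A=\{z^*\ge R\}$, norm $R$ is reached by time $\sigma$. Also $|z(\sigma)|\le M+C$.

Suppose $\alpha=1$ or $i=d$, so that $V$ is linear up to $M$. Let $n'$ be the number of directed slots before $\sigma$. Optional stopping gives $c\,\mathsf En'\le\mathsf E\,\ell_i\cdot z(\sigma)$. Hence $\mathsf En'+\mathsf E|y(\sigma)|\le C\,\mathsf E|z(\sigma)|$. The inequalities of Markov and Doob give $R\,\mathsf P(A)\le C\,\mathsf E|z(\sigma)|$, as required.

Otherwise $\alpha=\alpha(p)<1$, and $g(z)$ is a submartingale by Lemma 1. Thus $\mathsf E[g(z(\sigma));A]\ge cR^\alpha\mathsf P(A)$. If $c'$ is small and $R_1$ is large, the outcomes with $|z(\sigma)|<c'R$ contribute at most half of this lower bound. Therefore

$$R^\alpha\,\mathsf P(A)\le C\,\mathsf E\big[|z(\sigma)|^\alpha;\ |z(\sigma)|\ge c'R\big].$$

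The function $V(r)/r^\alpha$ is nondecreasing on $(0,M]$. With concavity, this gives $V(R)(r/R)^\alpha\le CV(r)$ for $c'R\le r\le M+C$. The claim follows. ∎

**Claim 3.** If $i<d$, then $M^3\,\mathsf P(z^*\ge M)\lesssim\Delta+1$.

*Proof:* By Azuma's inequality and a union bound, except with probability $e^{-c\log^2L}$,

$$|y(t)-y(s)|\le\sqrt{t-s}\,\log L\qquad\text{for all }t_0\le s<t\le t_1.$$

The exception contributes $o(1)$, because $M$ is a fixed power of $L$. Assume this bound and $z^*\ge M$, and fix a small $\epsilon>0$.

If $|z(t_1)|\ge\epsilon M$ or $\|Q(t_0)\|+N\ge\epsilon^2M$, then

$$M^3=V(M)\le C\big[V(|z(t_1)|)+V(\|Q(t_0)\|)+V(N)\big].$$

Otherwise, let $s$ be the last time before $\sigma$, and $s'$ the first time after $\sigma$, at which $|z|<\epsilon M$. Put $\omega=\sqrt{s'-s}\,\log L$. Applying $\ell_i$ to $z(s')-z(s)$ shows that $[s,s')$ contains at most $C(\epsilon M+\omega)$ directed slots. Consequently,

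$$(1-\epsilon)M\le|z(\sigma)-z(s)|\le C(\epsilon M+\omega),$$

with $C$ independent of $\epsilon$. For small $\epsilon$, this forces $s'-s\gtrsim M^2$. Strictly between $s$ and $s'$, (7) gives $\|Q(t)\|\ge(\epsilon/C-\epsilon^2)M$. So $J(I)\gtrsim M^3$.

Taking expectations over the two cases and using (8) proves the claim. ∎

We now finish Step 2. For $i<d$,

$$V(|z(\sigma)|)\le V(|z(t_1)|)+M^3\mathbf 1\{z^*\ge M\},$$

and for $i=d$ we have $\sigma=t_1$. So (8) and Claims 2 and 3 give $V(R)\,\mathsf P(z^*\ge R)\lesssim\Delta+1$. Sum this over the $O(\log L)$ powers of two between $R_1$ and $\min\{M,Cn_i\}$. Since $V$ is constant beyond $M$, we obtain

$$\mathsf EV(1+z^*)\lesssim\Delta+T_i.$$

Let $I'$ be the middle third of $I$. Then $N_{i-1}(I')$ is at most $N$ plus the number of active slots in $[t_0,t_1)$. Apply (F$_i$) to $I'$, and use $\sqrt N\le N$ and Claim 1, whose exceptional event contributes $o(1)$. This gives

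$$LT_i\lesssim\Delta+\mathsf EV(1+z^*)\lesssim\Delta+T_i.$$

Since $(\log L)^C=o(L)$, statement (G$_i$) follows.

**Step 3: (G$_i$) implies (F$_{i+1}$).** Let $|I|=n_{i+1}$ and $N=N_i(I)$. If $\mathsf P(N>L^2)\ge1/2$, then $\mathsf EV_{i+1}(\sqrt N)\ge LT_{i+1}/2$, and we are done.

Otherwise, split $I$ into $k=\lceil T_{i+1}/T_i\rceil$ intervals $I_1,\dots,I_k$ of length $3n_i$. Let $\nu$ be the first index at which the running sum of $N_i(I_w)$ exceeds $L^2$, or $k$ if there is none. Then $\mathsf E\nu\ge k/2$. The event $\{\nu\ge w\}$ is decided before $I_w$ begins, so (G$_i$) gives

$$\mathsf E\sum_{w\le\nu}\big[V_i(N_i(I_w))+J(I_w)\big]\gtrsim LT_i\,\mathsf E\nu\ge LT_{i+1}/2.$$

Now use $V_i\le W_i$ from Lemma 3. It gives

$$\sum_{w<\nu}V_i(N_i(I_w))\le\frac{T_{i+1}}L\min\{N,L^2\}\le V_{i+1}(\sqrt N),$$

and also $V_i(N_i(I_\nu))\le V_{i+1}(\sqrt N)$. This proves (F$_{i+1}$) and completes the induction. ∎

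## References

[1] W.-C. Kuo and C.-C. Wang, "Robust and optimal opportunistic scheduling for downlink 2-flow network coding with varying channel quality and rate adaptation," arXiv:1410.1851, 2014.

[2] L. Jiang and J. Walrand, "Stable and utility-maximizing scheduling for stochastic processing networks," in *Proc. Allerton Conf.*, 2009.

[3] L. Huang and M. J. Neely, "Utility optimal scheduling in processing networks," arXiv:1010.1862, 2010.

[4] F. Mathieu, "Online stochastic matchings: Stability on hypergraphs," arXiv:2607.18935, 2026.

[5] D. D. Nguyen and A. Bušić, "Stability in stochastic hypergraph matching I: Necessary and sufficient criteria," arXiv:2607.23778, 2026.

[6] M. Ajdarów, "Efficient analysis of polynomial asymptotic estimates for VASS MDPs," arXiv:2503.05006, 2025.

[7] M. Ajdarów, "Polynomial VASS MDPs," arXiv:2611.04082, 2026.

[8] Y. Peres, S. Popov, and P. Sousi, "Self-interacting random walks," arXiv:1203.3459, 2012.

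[9] S. N. Armstrong, B. Sirakov, and C. K. Smart, "Fundamental solutions of homogeneous fully nonlinear elliptic equations," *Comm. Pure Appl. Math.*, vol. 64, 2011.

[10] I. Niven, *Irrational Numbers*. Mathematical Association of America, 1956.
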